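# A Short Proof of the Stable Embedding Theorem for Streams of Pulses

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stream of pulses is the circular convolution of an $S$-sparse signal with an $F$-sparse filter. Hegde and Baraniuk stated that such signals can be stably embedded using a number of random measurements governed by $S+F$ rather than $SF$. We give a short, self-contained proof. If the signal and the filter have $L_S$ and $L_F$ permitted supports, then $M=O(\delta^{-2}(S+F+\ln(L_SL_F)+t))$ normalized i.i.d. subgaussian measurements preserve all squared distances up to a factor $1\pm\delta$, with probability at least $1-e^{-t}$. The implied constant depends only on the subgaussian parameter. This removes a factor $\ln(1/\delta)$ from the original bound, and implies that bound whenever $\delta$ is bounded away from 1, a restriction without which the original is false. The proof consists of a count of monomials, the Cauchy–Schwarz and Markov inequalities, and the usual moment estimate for one fixed vector.**

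## I. INTRODUCTION

A signal acquisition system can discard most of the dimensions of its input, provided that it keeps distinct inputs apart. Compressive Sensing (CS) achieves this with a random linear map. The standard guarantee is proved by controlling the map on one vector, taking a union bound over a finite net, and extending from the net by linearity [3]. This works well when the signals lie in finitely many low-dimensional subspaces.

Hegde and Baraniuk [1, 2] considered *streams of pulses* $z=x*h$, where the spike train $x$ is $S$-sparse, the filter $h$ is $F$-sparse, and both are unknown. Such a signal can have $SF$ nonzero entries. Their main theorem [1, Theorem 1] asserts that a subgaussian matrix with

$$M\ \ge\ \frac{c}{\delta^2}\Big((S+F)\ln\frac1\delta+\ln(L_SL_F)+t\Big)\tag{1}$$

rows preserves all squared distances between pulse streams up to a factor $1\pm\delta$, with probability at least $1-e^{-t}$. Here $L_S$ and $L_F$ count the permitted supports of $x$ and $h$. The difficulty is cancellation. The difference $x_1*h_1-x_2*h_2$ can be arbitrarily small compared with its factors, so a net of the factors need not approximate it to small *relative* error.

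Our contributions are two. First, we prove the theorem without discretizing the signal set, and with $S+F$ in place of $(S+F)\ln(1/\delta)$. This gives (1) on every range $0<\delta\le\delta_0<1$; we also show that no single constant makes (1) sufficient as $\delta\to1$. Second, for Gaussian matrices and fixed supports, the same argument yields a failure probability conjectured by Walk and Jung [4].

The original proof appears in the expanded paper [2]. Walk and Jung [4] observed that its approach relies on a linear structure that the image of a bilinear map may lack, and they regarded the general case as open. Their own embedding results [4, 5] require lower bounds on the bilinear map that limit cancellation. Zhang and Kileel later embedded arbitrary polynomial images, first through covering numbers and chaining [6] and then through norming sets [7]. The latter is the simplest earlier argument we know that allows arbitrary cancellation. It passes to a Zariski closure and bounds its degree by Bézout's theorem. It then uses a result of Altschuler and Parrilo [8], based on Hilbert functions and Fekete points, to obtain a finite set for a union bound. Applied to pulse streams, it gives $(S+F)\ln(S+F)$ where we obtain $S+F$. Our proof needs none of these steps.

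The device that replaces them comes from Latała and Nayar [9, Proposition 6]. To compare weak and strong moments of a random vector, they bound the dimension spanned by powers of linear forms and apply a second-moment inequality. We apply this idea to the distortion of a random matrix, and count monomials in the *parameters* of the signal instead of its ambient coordinates. The use of high powers to absorb a dimension factor also occurs in the work of Barvinok [10] and in the construction of norming sets [8, 11]. None of these results is invoked below.

Section II fixes notation and proves the estimate for one vector. Section III describes the signal model. Section IV proves the embedding theorem. Section V, which is not needed for that theorem, treats the Gaussian conjecture, and Section VI concludes.

## II. BACKGROUND

### A. Sparse signal models

Let $u_0,\dots,u_{N-1}$ be the standard basis of $\mathbb R^N$, and let $\|\cdot\|$ be the Euclidean norm. A *canonical subspace* of dimension $K\ge1$ is the span of $K$ of these vectors. A *structured sparsity model* $\mathcal M_K$ is a union of $L_K$ such subspaces [12], one for each permitted support.

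### B. Random measurements of one vector

*Definition 1:* An $M\times N$ matrix $\Phi$ is *i.i.d. subgaussian with parameter $\sigma$* if the entries of $\sqrt M\,\Phi$ are independent copies of a random variable $Y$ with

$$\mathbb EY=0,\qquad \mathbb EY^2=1,\qquad \mathbb Ee^{\lambda Y}\le e^{\sigma^2\lambda^2/2}\quad(\lambda\in\mathbb R).\tag{2}$$

These conditions force $\sigma\ge1$. We write

$$q(v)=\|\Phi v\|^2-\|v\|^2$$

for the random distortion of a vector $v$. The next lemma is the standard Bernstein estimate (see, e.g., [13]) in moment form. It does not involve the signal model, and we prove it only for completeness.

*Lemma 1:* Let $\Phi$ be as in Definition 1. For each fixed $v\in\mathbb R^N$ and each integer $1\le k\le M$,

$$\big(\mathbb E\,q(v)^{2k}\big)^{1/(2k)}\le 8\sqrt e\,\sigma^2\sqrt{k/M}\;\|v\|^2 .$$

*Proof:* Assume $\|v\|=1$. Then $Mq(v)=\sum_{i=1}^M(Y_i^2-1)$, where the variables $Y_i=\sqrt M(\Phi v)_i$ are independent and satisfy (2). Integrating the Chernoff bound $\mathbb P(Y_i^2>s)\le2e^{-s/(2\sigma^2)}$ gives $\mathbb EY_i^{2j}\le2\,j!\,(2\sigma^2)^j$. Hence, for $|\lambda|\le1/(4\sigma^2)$,

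$$\mathbb Ee^{\lambda Y_i^2}\le1+\lambda+2\sum_{j\ge2}(2\sigma^2|\lambda|)^j\le e^{\lambda+16\sigma^4\lambda^2}.$$

Taking $\lambda=\pm\sqrt{k/M}/(4\sigma^2)$ and using independence, we get $\mathbb E\cosh(\lambda Mq(v))\le e^k$. Since $s^{2k}\le(2k)^{2k}\cosh s$, the left side of the claim is at most $2k\sqrt e/(|\lambda|M)$, which equals the right side. ∎

## III. PULSE STREAMS

*Definition 2 [1]:* Let $\mathcal M_S$ and $\mathcal M_F$ be structured sparsity models in $\mathbb R^N$, consisting of $L_S$ and $L_F$ subspaces. With $*$ denoting circular convolution, their *pulse-stream model* is

$$\mathcal M_{S,F}=\{x*h:\ x\in\mathcal M_S,\ h\in\mathcal M_F\}.$$

We impose no separation between the spikes, so the pulses may overlap and even cancel completely. For example, $(u_0+u_{N/2})*(u_0-u_{N/2})=0$ when $N$ is even.

The proof uses only one property of the model. Once the four supports are fixed, every entry of $x_1*h_1-x_2*h_2$ is a quadratic form in $2(S+F)$ real parameters.

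## IV. STABLE EMBEDDING OF PULSE STREAMS

Because there are few parameters, the infinitely many random variables $q(z_1-z_2)^k$ span a space whose dimension $D$ is only exponential in $k$, once $k$ is large enough. Controlling all of them at once costs a factor $D$, and taking a $2k$-th root reduces that factor to a constant.

*Theorem 1:* Let $\mathcal M_{S,F}$ be any pulse-stream model, let $0<\delta<1$ and $t>0$, and let $\Phi$ be an $M\times N$ i.i.d. subgaussian matrix with parameter $\sigma$. Suppose that

$$M\ \ge\ \frac{2^{15}\sigma^4}{\delta^2}\big(S+F+\ln(L_SL_F)+t\big).\tag{3}$$

Then, with probability at least $1-e^{-t}$, all pairs $z_1,z_2\in\mathcal M_{S,F}$ satisfy

$$(1-\delta)\|z_1-z_2\|^2\le\|\Phi z_1-\Phi z_2\|^2\le(1+\delta)\|z_1-z_2\|^2.\tag{4}$$

*Proof:* Let $V=\{z_1-z_2: z_1,z_2\in\mathcal M_{S,F}\}$ and $k=\lceil S+F+\ln(L_SL_F)+t\rceil$.

*Step 1: Count monomials.* Fix one of the $(L_SL_F)^2$ choices of supports in $v=x_1*h_1-x_2*h_2$. List the entries on these supports as $w\in\mathbb R^n$, where $n=2(S+F)$. Then $q(v)^k$ is a homogeneous polynomial of degree $4k$ in $w$:

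$$q(v)^k=\sum_{|\alpha|=4k}C_\alpha\,w^\alpha .$$

The sum has $\binom{4k+n-1}{n-1}\le2^{4k+n}$ terms. Each coefficient $C_\alpha$ is a polynomial in the entries of $\Phi$, and so is a square-integrable random variable. Let $D$ be the dimension of the span in $L^2(\mathbb P)$ of all these coefficients, over all choices of supports. By the choice of $k$,

$$D\le(L_SL_F)^2\,4^{S+F}\,16^k\le(4e)^{2k}e^{-t}.\tag{5}$$

*Step 2: Apply Cauchy–Schwarz.* Let $\xi_1,\dots,\xi_D$ be an orthonormal basis of this span. Outside one null event, each of the finitely many coefficients equals its expansion in this basis. Hence, almost surely, for all $v\in V$ simultaneously,

$$q(v)^k=\sum_{j=1}^Da_j(v)\,\xi_j$$

with nonrandom numbers $a_j(v)$. Orthonormality gives $\sum_ja_j(v)^2=\mathbb E\,q(v)^{2k}$. Therefore

$$q(v)^{2k}\le Z\cdot\mathbb E\,q(v)^{2k}\quad\text{for all }v\in V,\qquad\text{where } Z=\sum_{j=1}^D\xi_j^2.\tag{6}$$

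*Step 3: Apply Markov.* The variable $Z$ does not depend on $v$, and $\mathbb EZ=D$. By (5), we have $Z\le(4e)^{2k}$ with probability at least $1-e^{-t}$. Condition (3) ensures that $k\le M$. So on this event, (6) and Lemma 1 give

$$|q(v)|\le32e^{3/2}\sigma^2\sqrt{k/M}\;\|v\|^2\le\delta\|v\|^2\quad\text{for all }v\in V.$$

The last inequality follows from (3), because $k\le\frac32(S+F+\ln(L_SL_F)+t)$ and $\frac32\cdot32^2e^3<2^{15}$. This is (4). ∎

Cancellation causes no trouble because (6) compares $q(v)$ with its own moment. The size of $v$ is never compared with the size of $w$.

Theorem 1 contains the theorem of Hegde and Baraniuk. For $\delta\le1/e$, condition (1) with $c=2^{15}\sigma^4$ implies (3). For $\delta\le\delta_0<1$, the same holds with

$$c=2^{15}\sigma^4\max\{1,\ 1/\ln(1/\delta_0)\}.$$

The dependence on $\delta_0$ is unavoidable in (1). Fixing $x$ or $h$ to be a standard basis vector shows that the model contains subspaces of dimensions $F$ and $S$. Thus (4) requires $M\ge\max\{S,F\}$ for every $\delta<1$. Yet if $c$ is fixed and $L_S=L_F=1$, then (1) permits $M=1$ when $\delta$ is close to 1 and $t$ is small. Condition (3) is sufficient on the whole range $0<\delta<1$.

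(The arXiv text of [2] displays the prefactor $1/\delta$ instead of $1/\delta^2$. By the central limit theorem, that version fails as $\delta\to0$ even for Gaussian measurements of one vector.)

As in [1], the theorem specializes to separated spikes and a concentrated filter.

*Corollary 1:* In the setting of Theorem 1, suppose that the filter is supported on the first $F$ coordinates and that consecutive spike locations differ by at least an integer $\Delta\ge1$. Put $N'=N-(S-1)(\Delta-1)$. Then the conclusion of Theorem 1 holds if

$$M\ge2^{15}\sigma^4\delta^{-2}\big(2S+F+S\ln(N'/S)+t\big).$$

*Proof:* Here $L_F=1$. Deleting $\Delta-1$ positions after each spike except the last shows that $L_S\le\binom{N'}S\le(eN'/S)^S$. ∎

## V. GAUSSIAN MEASUREMENTS OF PULSE STREAMS

Walk and Jung [4, Section IV] considered a matrix with $\mathcal N(0,1/M)$ entries acting on the pulse streams with one fixed pair of supports. They conjectured that it preserves all their squared norms up to a factor $1\pm\delta$, except with probability $2(d/\delta)^{S+F}e^{-M(3\delta^2-\delta^3)/48}$, for a constant $d$. Inequality (6) gives this with $d=4$, and without the factor $\delta^{-(S+F)}$.

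*Theorem 2:* Let $L_S=L_F=1$ and $0<\delta<1$, and let $\Phi$ have i.i.d. $\mathcal N(0,1/M)$ entries. The probability $p$ that $|q(z)|>\delta\|z\|^2$ for some $z\in\mathcal M_{S,F}$ satisfies

$$p\le2\cdot4^{S+F}e^{-M(3\delta^2-\delta^3)/48}.$$

*Proof:* Repeat Steps 1 and 2 for $z=x*h$, with $n=S+F$ parameters and an arbitrary integer $k\ge1$. The number of monomials of degree $4k$ is the coefficient of $s^{4k}$ in $(1-s)^{-n}$. Evaluating at $s=2^{-1/2}$ shows that $D\le4^k(2+\sqrt2)^n\le4^{k+n}$.

For $z\ne0$, the ratio $q(z)/\|z\|^2$ has the law of $Q=\chi_M^2/M-1$. By (6), failure therefore implies $Z>\delta^{2k}/\mathbb EQ^{2k}$ almost surely. With $\varepsilon=\delta/2$, Markov's inequality gives

$$p\,\varepsilon^{2k}\le4^n\,\mathbb EQ^{2k}.$$

This also holds for $k=0$. For $0<\lambda<1/2$, multiply by $(\lambda M)^{2k}/(2k)!$ and sum over $k\ge0$:

$$p\cosh(\lambda M\varepsilon)\le4^n\,\mathbb E\cosh(\lambda MQ)\le4^ne^{-\lambda M}(1-2\lambda)^{-M/2}.$$

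The last step holds because $\ln\mathbb Ee^{\pm\lambda MQ}=\frac M2\sum_{j\ge2}(\pm2\lambda)^j/j$ is larger for the plus sign. Choosing $2\lambda=\varepsilon/(1+\varepsilon)$ and using $\cosh s\ge e^s/2$, we obtain

$$p\le2\cdot4^ne^{-\frac M2(\varepsilon-\ln(1+\varepsilon))}\le2\cdot4^ne^{-M(\varepsilon^2/4-\varepsilon^3/6)}.$$

Substituting $\varepsilon=\delta/2$ gives the claim. ∎

## VI. CONCLUSIONS

We have derived the stable embedding of pulse streams by subgaussian matrices from a moment estimate for one vector and a count of monomials. A single random variable $Z$ controls the distortion of every difference of two signals, so no net, norming set, chaining argument or algebraic geometry is required. The proof of Theorem 1 applies unchanged when convolution is replaced by any bilinear map. We have not optimized the constant in (3), and we have not addressed the convergence of the recovery algorithms of [1, 2].
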